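# Sketching Huber Regression into Itself: Tight Bounds for Oblivious Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study oblivious linear sketches that reduce Huber regression with $n$ rows and $d$ variables to Huber regression with $m$ non-negatively weighted rows. For $\ell_1$ and $\ell_2$ regression, the analogous reductions give a $(1+\varepsilon)$-approximation with $m$ independent of $n$. We show that Huber regression needs polynomially many rows, and we find the exponent. There are explicit constants $1=D_1<D_2<\cdots$ such that, for fixed $d$, fixed $D\in(D_\ell,D_{\ell+1})$, and a small enough constant failure probability depending on $D$, a $D$-approximation takes $\Theta(n^{1/\ell})$ rows. For example, factor $1.1$ takes $\Theta(n)$ rows and factor $2$ takes $\Theta(n^{1/9})$.

We also show that for $\mathrm{poly}(d\log n)\le m\le\sqrt n$ and a small constant failure probability, the best factor is $\Theta(\Lambda/\log\Lambda)$, where $\Lambda=\log n/\log m$. So the clipping step by which Clarkson and Woodruff obtain a constant factor cannot be avoided by a better choice of matrix and weights, while their unclipped bound $O(\Lambda)$ can be improved by exactly a logarithmic factor. The lower bounds hold for one variable, and also for the $L_1-L_2$ and Fair estimators.

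## 1 Introduction.

In the sketch-and-solve approach to regression, a random matrix $S$ is drawn without looking at the input $(A,b)$, and the problem is solved for $(SA,Sb)$. The approach is most convenient when the small problem has the same form as the large one, since then any existing solver applies. Least squares has such sketches with size independent of $n$ [12], and so does $\ell_1$ regression [8].

Clarkson and Woodruff [2] extended the approach to $M$-estimators, which minimize $\|Ax-b\|_G\equiv\sum_iG((Ax-b)_i)$ for a loss $G$. Their $M$-sketch, based on a construction of Verbin and Zhang [15], has $m=\mathrm{poly}(d\log n)$ rows and comes with weights $w$. It leads to the problem

$$\min_x\|S(Ax-b)\|_{G,w},\qquad\text{where }\|y\|_{G,w}\equiv\sum_rw_rG(y_r).\tag{1.1}$$

For this objective their bound on the approximation factor is the number of levels of the sketch, which is $O(\log n/\log m)$. To get a constant factor they *clip* the objective, retaining only the largest entries of each level. The clipped objective is not an $M$-estimator, and it is not smooth.

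Would a better $S$ and $w$ give a constant factor for (1.1) itself? That guarantee is sometimes quoted as known, for example in the introduction of [4]. We show that it fails for the Huber loss, and we determine what can be achieved instead.

**The model.** The Huber loss is $H(a)=a^2/2$ for $|a|\le1$ and $H(a)=|a|-1/2$ otherwise. Other thresholds reduce to this one by scaling $(A,b)$.

**Definition 1.1.** *A $(D,\delta)$-sketch for $G$ with $m$ rows is a distribution on pairs $S\in\mathbb R^{m\times n}$, $w\in\mathbb R^m_{\ge0}$ with the following property. For every $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, with probability at least $1-\delta$, every minimizer $\hat x$ of (1.1) satisfies $\|A\hat x-b\|_G\le D\min_x\|Ax-b\|_G$.*

The distribution may depend on $G$. The matrix may be dense, its entries may be arbitrarily correlated, and its rows may be scaled arbitrarily.

**The thresholds.** Write a number $D>1$ as $D=\rho^2/(2\rho-1)$ with $\rho>1$. Then $\rho=D+\sqrt{D^2-D}$ increases with $D$. Define

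$$X_0=0,\qquad X_{k+1}=X_k+\max\Big\{1,\frac{X_k}{2\rho-2}\Big\}.\tag{1.2}$$

Each $X_k$ is continuous and non-increasing in $\rho$, is at least $k$, and equals $k$ when $\rho=k\ge2$. So for $k\ge2$ there is a unique $D=D_k$ with $X_k=\rho^2$, and $D_k<k$. Put $D_1=1$. The $D_k$ increase strictly, and $X_k\le\rho^2$ if and only if $D\ge D_k$. Direct calculation gives

$$D_2\approx1.107,\quad D_3\approx1.247,\quad D_4\approx1.374,\quad D_5=3/2,\quad D_9<2<D_{10}.$$

**Results.** Fix $d$ and $D\in(D_\ell,D_{\ell+1})$. For every small enough constant $\delta$, depending on $D$, the least number of rows of a $(D,\delta)$-sketch for $H$ is $\Theta(n^{1/\ell})$ (Theorem 4.1). In particular, below $D_2$ the dimension cannot be reduced by more than a constant factor. For general $d$, the construction has $n^{1/\ell}\mathrm{poly}(d)$ rows, where the polynomial depends on $D$ and $\delta$. It has at most two non-zero entries per column in expectation (Theorem 3.1).

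Now let $\mathrm{poly}(d\log n)\le m\le\sqrt n$, let $\Lambda=\log n/\log m$, and let $\delta$ be a small absolute constant. The best factor for Huber regression is then $\Theta(\Lambda/\log\Lambda)$ (Theorem 4.2). In contrast, estimating $\|y\|_H$ by $\|Sy\|_{H,w}$ has distortion $\Omega(\Lambda)$ (Theorem 2.2). So the dilation bound of [2] is optimal, but the regression bound derived from it is not.

**Condition on $G$.** The upper bounds are for $H$. The lower bounds hold for every *Huber-like* $G$. This means that $G$ is even and continuously differentiable, $G(0)=0$, the derivative $\psi=G'$ is non-decreasing and concave on $[0,\infty)$, and for $a\ge0$,

$$\psi(a)\le\min\{a,1\},\qquad\psi'(a)\ge1-2a\ \text{ (a.e.)},\qquad G(a)\ge a-\sqrt a.\tag{1.3}$$

Besides $H$, this covers the $L_1-L_2$ loss $\sqrt{1+a^2}-1$ and the Fair loss $|a|-\ln(1+|a|)$, and hence their rescalings.

**Earlier work.** If the reduction may depend on the data, row sampling gives a $(1+\varepsilon)$-approximation with the same loss [2, 3], using $\tilde O(d/\varepsilon^2)$ rows [6]. For oblivious sketches with the same loss, we know of no improvement on [2] for Huber regression. For $\ell_1$ and logistic regression, Munteanu, Omlor and Woodruff [10] obtain factor $1+\varepsilon$ with $(d\log n/\varepsilon)^{O(1/\varepsilon)}$ rows, given a bounded complexity parameter in the logistic case. Munteanu and Omlor [9] make the size polynomial in $1/\varepsilon$ by post-processing the sketch. There are also embeddings of Orlicz and symmetric norms into $\ell_2$ [1, 13], which change the loss.

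The closest lower bounds concern other tasks. Wang and Woodruff [16] bound the distortion of oblivious $\ell_p$ subspace embeddings, and Li, Woodruff and Yasuda [8] that of entrywise $\ell_1$ embeddings of matrices. The subspace sketch bounds of [7] include $M$-estimators, but do not grow with $n$. In [10], one particular sketch is shown to need $\Omega(\sqrt n)$ rows for variance-regularized logistic regression, which also mixes $\ell_1$ and $\ell_2$ behavior.

### 1.1 Techniques.

**Lower bound.** A row of $S$ charges small inputs quadratically, and we call the average coefficient its *curvature*. Consider a vector with about $T$ non-zero entries of size about $1$. We show that it is charged essentially only by rows whose norms lie in a window determined by $T$. The ends of the window differ by a factor polynomial in $m$ and $D$, so there are about $\Lambda$ disjoint windows. A dense vector of the same cost is charged by this window and by all later ones.

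Let $\beta_j$ be the curvature of window $j$, and let $B_j=\beta_j+\beta_{j+1}+\cdots$. Let $\alpha$ be the slope of the sketched objective along a single outlier. One-variable instances that trade outliers, sparse vectors and dense vectors against each other force, up to small errors,

$$B_0\le\rho\alpha,\qquad\beta_j\ge\alpha/\rho,\qquad B_{j+1}\le(2\rho-2)\beta_j.$$

These inequalities yield the recurrence (1.2). Gaussian test vectors of varying sparsity were used in [16]. Here we apply them to the gradient of the objective, which preserves the exact constants.

**Upper bound.** We use an $M$-sketch in which each level has its own Huber threshold, with curvatures given by an extremal solution of these inequalities. We shift the sampling rates at random, following [8]. Comparing the sketched cost with the true cost would lose a factor $\Omega(\Lambda)$, so we use first-order optimality instead. The resulting one-dimensional inequality is similar in form to those used to bound the price of anarchy [5].

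### 1.2 Outline.

We prove the lower bounds in §2 and analyze the construction in §3. In §4 we combine them.

## 2 Lower Bounds for Huber-Like Measures.

The two theorems of this section are proved in §2.4. In both, $c$ and $C$ are positive absolute constants, $G$ is Huber-like, $0<\varepsilon\le1/2$, $D\ge1$, and $L\ge1$ is an integer with

$$n\ge(D/\varepsilon)^{CL}m^{L-1}.$$

**Theorem 2.1.** *(Regression) If a $(D,c\varepsilon^4)$-sketch for $G$ with $m$ rows exists for some $d\ge1$, then $(1+\varepsilon)D\ge D_{\lceil(1-\varepsilon)L\rceil}$.*

**Theorem 2.2.** *(Estimation) Suppose a random pair $(S,w)$ with $m$ rows and $w\ge0$ satisfies $\|y\|_G\le\|Sy\|_{G,w}\le D\|y\|_G$ with probability at least $1-c\varepsilon^4$, for each fixed $y$. Then $D\ge(1-\varepsilon)L$.*

### 2.1 Preliminaries.

Put $\delta=c\varepsilon^4$, $\theta=\sqrt\delta$ and $\zeta=\sqrt{3\theta}$. Define $\rho>1$ and $\kappa=2\rho-1$ by $\rho^2/\kappa=(1+\varepsilon/4)D$, so $\rho\le3D$. Let $K=\lceil(D/\varepsilon)^{C_1}\rceil$.

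In this section $\eta$ denotes a quantity of order $D^{O(1)}K^{-\Omega(1)}$, with absolute implied constants. Its value may change from line to line. We first choose $c$ small, and then $C_1$ so large that every occurrence of $\eta$ is at most $\delta$. Let

$$T_j=K^4(K^8m)^j,\qquad 0\le j\le L.$$

For $C$ large enough, $n\ge K^7T_{L-1}$.

From (1.3) and convexity,

$$\tfrac16\min\{a^2,|a|\}\le G(a)\le\min\{a^2/2,|a|\},\qquad G(a)\ge a^2/2-|a|^3/3.\tag{2.4}$$

Also $\psi(a)\ge a/2$ for $0\le a\le1/2$, and $\psi'$ is even, lies in $[0,1]$, and is non-increasing in $|a|$.

Write $F(y)=\|Sy\|_{G,w}$, and let $S_r$ be row $r$ of $S$. Define

$$P(y|z)=\tfrac12\langle\nabla F(y+z)+\nabla F(y-z),\,y\rangle=\sum_rw_r\,p(S_ry\,|\,S_rz),$$

where $p(s|t)=\frac s2(\psi(s+t)+\psi(s-t))=\frac s2\int_{t-s}^{t+s}\psi'$. The properties of $\psi'$ give

$$0\le p(s|t)\le p(s|0)\le\min\{s^2,|s|\},\qquad p(s|t)\ge s^2(1-2|s|-2|t|).\tag{2.5}$$

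Since $F$ is even and convex, with $F(0)=0$,

$$F(y)\le\tfrac12\big(F(y+z)+F(y-z)\big)\le F(z)+P(y|z)\le P(z|0)+P(y|z).\tag{2.6}$$

Let $g\sim N(0,I_n/n)$. Independently, a *$k$-sparse test vector* $u\in\mathbb R^n$ has independent coordinates, each distributed as $N(0,1/k)$ with probability $k/n$ and equal to zero otherwise. Both are independent of $(S,w)$.

**Lemma 2.1.** *(Costs) Let $T\ge K$, $K^2T\le k\le n$, $|a|,|a'|\le2\rho$, and $0\le t\le2\rho T$. With probability at least $1-\eta$,*

$$\|\sqrt T(au+a'g)+te_1\|_G=(a^2+a'^2)T/2+t\pm\eta T.$$

*Proof.* The vector $y=\sqrt T(au+a'g)$ has independent coordinates, with $\sum_i\mathbf Ey_i^2=(a^2+a'^2)T$ and $\sum_i\mathbf E|y_i|^3=O(\rho^3T/K)$. By (2.4), $\|y\|_G$ has mean $(a^2+a'^2)T/2\pm\eta T$ and variance $O(\rho^2T)$. Chebyshev's inequality gives the claim for $t=0$. Since $G$ is 1-Lipschitz, adding $te_1$ changes the cost by $t\pm(\sqrt t+2|y_1|)$. Finally, $|y_1|\le1$ with probability at least $1-\eta$. ∎

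### 2.2 The Tests.

In §2.2 and §2.3, $(S,w)$ is a $(D,\delta)$-sketch.

**Lemma 2.2.** *(Slope Test) Fix $y,z,a,a'$ such that $\|y\pm z\|_G>D\|ay\pm a'z\|_G$ for both choices of the common sign. With probability at least $1-2\delta$,*

$$(a-1)P(y|z)\le(1-a')P(z|y).$$

*Proof.* Suppose $\|v\|_G>D\|v'\|_G$. Consider the one-variable instance with residual $v'+x(v-v')$, padded with zero columns if $d>1$. By convexity, every $x\ge1$ costs more than $D$ times the cost of $x=0$. If $\langle\nabla F(v),v-v'\rangle<0$, then every minimizer of the sketched problem has $x>1$. So $\langle\nabla F(v),v-v'\rangle\ge0$ with probability at least $1-\delta$. Apply this to $v=y\pm z$ and $v'=ay\pm a'z$, and average the two inequalities. ∎

We use test 0 once. We use tests 1–3 for each $j<L$, with $T=T_j$ and with $u$ a $K^2T$-sparse test vector.

| Test | $y$ | $z$ | $a$ | $a'$ | Conclusion |
|---|---|---|---|---|---|
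| 0 | $\sqrt K\,g$ | $(\rho-1)Ke_1$ | $\kappa/\rho$ | $0$ | $(\rho-1)P(y\vert z)\le\rho P(z\vert y)$ |
| 1 | $(T/K)e_1$ | $\sqrt T\,u$ | $1+K(\rho-1)/\rho^2$ | $1/\rho$ | $KP(y\vert z)\le\rho P(z\vert y)$ |
| 2 | $\sqrt T\,g$ | $\sqrt{\kappa T}\,u$ | $\kappa/\rho$ | $1/\rho$ | $P(y\vert z)\le P(z\vert y)$ |
| 3 | $K^3\sqrt T\,u$ | $K^{5/2}\sqrt T\,g$ | $2$ | $0$ | $P(y\vert z)\le P(z\vert y)$ |

In each test, the hypothesis of Lemma 2.2 holds with probability at least $1-\eta$. For tests 0, 1 and 2, Lemma 2.1 shows that the two costs are, up to factors $1\pm\eta$,

$$\Big(\frac{\kappa K}2,\ \frac{\kappa^2K}{2\rho^2}\Big),\qquad\Big(\frac T2,\ \frac{\kappa T}{2\rho^2}\Big),\qquad\Big(\rho T,\ \frac{\kappa T}\rho\Big).$$

Each ratio is $\rho^2/\kappa=(1+\varepsilon/4)D$. In test 3, $\mathbf E\|y\|_1\le K^4T$. So with probability at least $1-\eta$ we have $\|y\|_1\le K^{9/2}T$ and $\|z\|_G\ge K^5T/3$. Then $\|y\pm z\|_G\ge\|z\|_G-\|y\|_1>D\|2y\|_G$.

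**Windows.** Discard the zero rows of $S$. Put $\nu_r=\|S_r\|_2^2/n$, so that $\mathbf E(S_ru)^2=\mathbf E(S_rg)^2=\nu_r$ given $S$. The *curvature* of row $r$ is $\mu_r=w_r\nu_r$. Define

$$I_j=\{r:\nu_rT_j\le K\},\qquad W_j=I_j\setminus I_{j+1},\qquad B_j=\sum_{r\in I_j}\mu_r,\qquad\beta_j=B_j-B_{j+1},$$

$$\alpha=\sum_rw_r|S_{r1}|\,\psi(\rho K|S_{r1}|),\qquad U=\sum_r\mu_r\min\{1,(K\nu_r)^{-1/2}\}.$$

Then $B_j\le U$ for all $j$. By (2.5), for $t\ge K$ and fixed $(S,w)$,

$$\mathbf EP(\sqrt t\,g\,|\,0)\le\sum_rw_r\min\{t\nu_r,\sqrt{t\nu_r}\}\le tU.\tag{2.7}$$

**Fixing the sketch.** Let $\mathcal E_*$ be the event that the conclusion of test 0 holds. Let $\mathcal E_j$ be the event that the conclusions of tests 1–3 hold at $T=T_j$, and also

$$K^3\sqrt T\,|S_ru|\le1\quad\text{for all }r\in I_{j+1}.$$

By Chebyshev's inequality, this last condition fails with probability at most $mK^7T_j/T_{j+1}=1/K$. This is the only place where the number of rows is used. Hence $\Pr[\neg\mathcal E_*]\le3\delta$ and $\Pr[\neg\mathcal E_j]\le7\delta$.

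Call $j$ *good* for $(S,w)$ if $\Pr[\neg\mathcal E_j\mid S,w]\le\theta$. The expected number of indices that are not good is at most $7\theta L$. Also $\Pr[F\equiv0]\le\delta$, by the instance $A=e_1$, $b=0$. By Markov's inequality, we can fix $(S,w)$ such that

- $F\not\equiv0$,
- $\Pr[\neg\mathcal E_*\mid S,w]\le\theta$, and
- at least $(1-14\theta)L$ indices are good.

From now on only $u$ and $g$ are random. If $Y$ is a centered Gaussian and $\Pr[\neg\mathcal E]\le\theta$, then Cauchy–Schwarz gives $\mathbf E[Y^2\mathbf 1_{\neg\mathcal E}]\le\zeta\,\mathbf EY^2$.

### 2.3 Curvature Bounds.

**Lemma 2.3.** *(Total Curvature) We have $0<U\le96\rho\alpha$ and $(1-\zeta)B_0\le(\rho+\eta)\alpha$.*

*Proof.* Take $y,z$ from test 0. We have $P(z|y)\le P(z|0)\le(\rho-1)K\alpha$. So on $\mathcal E_*$ we have $P(y|z)\le\rho K\alpha$, and $F(y)\le2\rho K\alpha$ by (2.6).

Each $Y_r=S_ry$ is $N(0,K\nu_r)$. With probability at least $0.6-\theta\ge1/2$, both $\mathcal E_*$ and $|Y_r|\ge\sqrt{K\nu_r}/2$ hold. By (2.4), $\mathbf E[F(y)\mathbf 1_{\mathcal E_*}]\ge KU/48$. Thus $U\le96\rho\alpha$, and $U>0$ because $F\not\equiv0$.

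Now let $r\in I_0$, so that $\nu_r\le K^{-3}$. If $\rho K|S_{r1}|\le K^{-1/2}$, then (2.5) gives

$$\mathbf E[p(Y_r|S_rz)\mathbf 1_{\mathcal E_*}]\ge(1-\zeta-\eta)K\nu_r.$$

Otherwise $|S_{r1}|\psi(\rho K|S_{r1}|)\ge1/(2\rho K^2)\ge K\nu_r/(2\rho)$. So the rows of this second kind have total curvature at most $2\rho\alpha/K$. Therefore $(1-\zeta-\eta)(B_0-2\rho\alpha/K)\le\rho\alpha$, and the claim follows using $B_0\le96\rho\alpha$. ∎

The next lemma says that sparse vectors are charged only by their own window.

**Lemma 2.4.** *(Localization) Let $j$ be good, and let $y,z$ be as in test 1 or test 2 at $T=T_j$. Then*

$$\mathbf E\Big[\mathbf 1_{\mathcal E_j}\sum_{r\notin W_j}w_r\,p(S_rz|S_ry)\Big]\le\eta T\alpha.$$

*Proof.* Here $z=\sqrt t\,u$ with $T\le t\le2\rho T$. If $r\notin I_j$, then $t\nu_r>K$. Since also $t\ge K^2$, row $r$ contributes at most

$$w_r\sqrt{t\nu_r}=t\mu_r(t\nu_r)^{-1/2}\le K^{-1/2}\,t\mu_r\min\{1,(K\nu_r)^{-1/2}\}.$$

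These terms sum to at most $K^{-1/2}tU$.

The rows of $I_{j+1}$ contribute at most $t\,\mathbf E[Q\mathbf 1_{\mathcal E_j}]$, where $Q=\sum_{r\in I_{j+1}}w_r(S_ru)^2$. Let $y',z'$ be the vectors of test 3. On $\mathcal E_j$, all these rows have $|S_ry'|\le1$. So (2.4), (2.6) and test 3 give

$$K^6TQ\le6F(y')\le6P(z'|0)+6P(z'|y')\le12P(z'|0).$$

By (2.7), $\mathbf E[Q\mathbf 1_{\mathcal E_j}]\le12U/K$. Now apply Lemma 2.3. ∎

**Lemma 2.5.** *(Curvature of a Window) If $j$ is good, then $\rho\beta_j\ge(1-\zeta-\eta)\alpha$.*

*Proof.* Take $y,z$ from test 1, and fix a row with $s=|S_{r1}|>0$. If $|S_rz|\le sT/2K$, then, since $T/2K\ge\rho K$,

$$(K/T)\,p(S_ry|S_rz)\ge s\,\psi(\rho Ks).$$

The condition on $S_rz$ fails with probability at most $\pi_r=\min\{1,4\nu_r/(sK)^2\}$, because $T\ge K^4$. Using $\psi(a)\le\min\{a,1\}$,

$$w_rs\,\psi(\rho Ks)\,\pi_r\le w_r\min\Big\{\frac{4\rho\nu_r}K,\frac{2\sqrt{\nu_r}}K\Big\}\le\frac{4\rho}{\sqrt K}\,\mu_r\min\{1,(K\nu_r)^{-1/2}\}.$$

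Summing over rows gives

$$(K/T)\,\mathbf E[P(y|z)\mathbf 1_{\mathcal E_j}]\ge(1-\theta)\alpha-4\rho U/\sqrt K\ge(1-\zeta-\eta)\alpha.$$

On the other side, (2.5) and Lemma 2.4 give $\mathbf E[P(z|y)\mathbf 1_{\mathcal E_j}]\le T\beta_j+\eta T\alpha$. The conclusion of test 1 completes the proof. ∎

**Lemma 2.6.** *(Curvature Beyond a Window) If $j$ is good, then*

$$(1-\zeta)B_{j+1}\le(2\rho-2+\zeta)\beta_j+\eta\alpha.$$

*Proof.* Take $y,z$ from test 2, fix $r$, and put $Y=S_ry$ and $Z=S_rz$. Given the support of $u$, these are independent centered Gaussians. Their variances are $T\nu_r$ and $\kappa TV$, where $V$ depends on the support and $\mathbf EV=\nu_r$. The function $f(V)=\mathbf E[\psi'(Y+Z)\mid V]$ is non-increasing. Let $f_r=\mathbf Ef(V)\in[0,1]$. Symmetry and Gaussian integration by parts give

$$\mathbf E\,p(Y|Z)=\mathbf E[Y\psi(Y+Z)]=T\nu_rf_r,$$

$$\mathbf E\,p(Z|Y)=\mathbf E[Z\psi(Y+Z)]=\kappa T\,\mathbf E[Vf(V)]\le\kappa T\nu_rf_r.$$

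The last step uses that $V$ and $f(V)$ have non-positive covariance.

For $r\in I_{j+1}$ we have $f_r\ge1-2\sqrt{2\rho T\nu_r}\ge1-\eta$. Put $\bar\beta=\sum_{r\in W_j}\mu_rf_r\le\beta_j$. Retaining only the rows of $I_j$, and using $p(Y|Z)\le Y^2$ outside $\mathcal E_j$, we get

$$\mathbf E[P(y|z)\mathbf 1_{\mathcal E_j}]/T\ge\bar\beta+(1-\eta)B_{j+1}-\zeta B_j.$$

By Lemma 2.4, $\mathbf E[P(z|y)\mathbf 1_{\mathcal E_j}]/T\le\kappa\bar\beta+\eta\alpha$. Apply the conclusion of test 2, with $B_j=\beta_j+B_{j+1}$ and $B_{j+1}\le96\rho\alpha$. ∎

### 2.4 Proofs of Theorems 2.1 and 2.2.

*Proof of Theorem 2.1.* Lemma 2.5 gives $\alpha\le2\rho\beta_j$ for good $j$. So the term $\eta\alpha$ in Lemma 2.6 is at most $\zeta\beta_j$. With $\tilde\rho=\rho/(1-2\zeta)$, Lemmas 2.3, 2.5 and 2.6 imply, for all good $j$,

$$B_0\le\tilde\rho\alpha,\qquad\beta_j\ge\alpha/\tilde\rho,\qquad B_{j+1}\le(2\tilde\rho-2)\beta_j.\tag{2.8}$$

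Consider the non-negative numbers $\tilde\rho B_j/\alpha$ as $j$ decreases from $L$ to $0$. They never decrease. At each good $j$ they increase by at least one step of (1.2), with parameter $\tilde\rho$. The final value is at most $\tilde\rho^2$.

Hence $X_k\le\tilde\rho^2$ at this parameter, where $k\ge(1-14\theta)L\ge(1-\varepsilon)L$ is the number of good indices. Therefore

$$D_k\le\frac{\tilde\rho^2}{2\tilde\rho-1}\le\frac{\tilde\rho}{\rho}\cdot\frac{\rho^2}{2\rho-1}=\frac{(1+\varepsilon/4)D}{1-2\zeta}\le(1+\varepsilon)D,$$

since $\zeta=\sqrt3\,c^{1/4}\varepsilon$ and $c$ is small. ∎

*Proof of Theorem 2.2.* Keep the notation, but redefine the events. Let $\mathcal E_*$ be the event $F(\sqrt Kg)\le(1+\eta)DK/2$. With $T=T_j$, let $\mathcal E_j$ be the event that

$$F(\sqrt Tu)\ge(1-\eta)T/2,\qquad F(K^3\sqrt Tu)\le DK^{9/2}T,\qquad K^3\sqrt T|S_ru|\le1\ \text{ for all }r\in I_{j+1}.$$

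By the hypothesis and the cost estimates above, these events fail with probability at most $3\delta$ and $7\delta$, respectively. So we can fix $(S,w)$ as before.

The argument of Lemma 2.3 gives $U=O(D)$. The last inequality of (2.4), applied to the rows of $I_0$, gives $(1-\zeta-\eta)B_0\le(1+\eta)D$.

For good $j$, consider $\mathbf E[F(\sqrt Tu)\mathbf 1_{\mathcal E_j}]$. As in Lemma 2.4, rows outside $I_j$ contribute at most $K^{-1/2}TU$. Rows in $I_{j+1}$ contribute at most $\eta T$, since $Q\le6DK^{-3/2}$ on $\mathcal E_j$. Rows in $W_j$ contribute at most $T\beta_j/2$. Hence $\beta_j\ge1-\theta-\eta$.

Summing over good $j$ gives $B_0\ge(1-14\theta)(1-\theta-\eta)L$. So $D\ge(1-\varepsilon)L$ for small $c$. ∎

## 3 A Matching Sketch for the Huber Measure.

The main theorem of this section is proved in §3.4.

**Theorem 3.1.** *(Rescaled $M$-Sketch) For every integer $\ell\ge2$ and all $\varepsilon,\delta\in(0,1/2]$, there is a $((1+\varepsilon)D_\ell,\delta)$-sketch for $H$ with at most*

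$$n^{1/\ell}\,\big(d\ell/(\varepsilon\delta)\big)^{O(1/(\varepsilon\delta))}$$

*rows. Each column has at most two non-zero entries in expectation.*

In this section $\psi=H'$, $D=D_\ell$, and $\rho$ is the corresponding parameter, so that $X_\ell=\rho^2$. Put $\rho_-=\rho/(2\rho-1)=D/\rho\le1$. The numbers $\rho_-$ and $\rho$ are the roots of $\gamma^2-2D\gamma+D$.

### 3.1 The Sketch.

**Curvatures.** Let $B_h=X_{\ell-h}/\rho$ for $0\le h\le\ell$. For $h<\ell$, let

$$\beta_h=B_h-B_{h+1}=\max\{1/\rho,\ B_{h+1}/(2\rho-2)\}.$$

The $\beta_h$ are non-increasing, and $B_h\le(2\rho-1)\beta_h$. Either $\beta_h=1/\rho$ or $\beta_h=B_h/(2\rho-1)$. Since $B_h\le B_0=\rho$, in both cases $\beta_h\le\rho_-$. So $\lambda_j=\rho_-/\beta_j$ lies in $[1,D]$, and

$$\lambda_j\beta_h\in[\rho_-,\rho]\ \ (h\le j),\qquad\lambda_j(\beta_j+\cdots+\beta_h)\in[\rho_-,\rho]\ \ (h\ge j).\tag{3.9}$$

**Lemma 3.1.** *(Scalar Inequalities) Let $\lambda\in[1,D]$ and $\gamma=\lambda\beta\in[\rho_-,\rho]$. For all real $a$ and $a^*$,*

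1. *$\gamma a(a-a^*)\ge a^2/2-D(a^*)^2/2$;*
2. *$\lambda\psi(\beta a)(a-a^*)\ge H(a)-DH(a^*)$.*

*Proof.* The difference of the two sides in (1) is a quadratic form with discriminant $\gamma^2-2D\gamma+D\le0$, and its coefficient of $(a^*)^2$ is positive.

For (2), assume $a\ge0$ and put $t=\lambda\psi(\beta a)\in[0,D]$. Since $H(a^*)\ge sa^*-s^2/2$ for $|s|\le1$, we have $ta^*\le DH(a^*)+t^2/2D$. So it suffices to show that $H(a)-ta+t^2/2D\le0$. For $a\le1/\beta$ we have $t=\gamma a$, and this expression is at most $a^2(1-2\gamma+\gamma^2/D)/2\le0$. For larger $a$ we have $t=\lambda$, and the expression has derivative $\psi(a)-\lambda\le0$. ∎

**Levels.** For a large absolute constant $C_2$, set

$$\Gamma=\lceil(d\ell/\varepsilon\delta)^{C_2}\rceil,\qquad J=\lceil20/\varepsilon\delta\rceil,\qquad M=\max\{\lceil n^{1/\ell}\rceil,\Gamma^{7J}\}.$$

Draw $\omega$ uniformly from $\{0,\dots,J-1\}$, and put $N_h=\Gamma^{7\omega}M^h$ for $1\le h\le\ell$. The levels are $h=0,\dots,\ell-1$, with parameters

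$$p_0=1,\qquad p_h=\Gamma/N_h\ \ (h\ge1),\qquad q_h=1/(\Gamma N_{h+1}).$$

Level $h$ has $p_h/q_h\ge\Gamma$ buckets. It keeps each coordinate $i$ with probability $p_h$, and adds it with a random sign $\sigma_i$ to a uniformly random bucket. So a given coordinate enters a given bucket with probability $q_h$. All these choices are independent, across coordinates and across levels. Let $L_h$ be the set of kept coordinates, and let $S_h$ be the resulting matrix.

The sketch stacks the matrices $\beta_hS_h$, and gives weight $1/(\beta_hp_h)$ to the rows of level $h$. Its objective is

$$F(y)=\sum_h\frac{\|\beta_hS_hy\|_H}{\beta_hp_h}.$$

It has $\Gamma N_1+(\ell-1)\Gamma^2M\le n^{1/\ell}\Gamma^{O(J)}$ rows, and $\sum_hp_h\le2$.

### 3.2 Classes of Coordinates.

Fix $(A,b)$ with optimal residual $y^*$, and fix $T>0$ with $T\ge\|y^*\|_H$. Let $\mathcal K$ be the set of $y$ in the column span of $[A\ b]$ with $\|y\|_H\le2DT$. It is a symmetric convex body of dimension at most $d+1$. By Auerbach's lemma there are at most $d+1$ vectors $v^k\in\mathcal K$ such that every $y\in\mathcal K$ equals $\sum_kx_kv^k$ with all $|x_k|\le1$.

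Put $z_i=\sum_k|v^k_i|$, so $|y_i|\le z_i$ on $\mathcal K$. Convexity and $H(ta)\le t^2H(a)$ for $t\ge1$ give

$$H(a_1+\cdots+a_t)\le t\sum_kH(a_k).\tag{3.10}$$

Hence $\|z\|_H\le\Delta T$, where $\Delta=2D(d+1)^2$.

Let $r_i=T/H(z_i)\in(0,\infty]$. For any $N$, at most $\Delta N$ coordinates have $r_i\le N$. The *class* $h(i)$ is the number of $h\in[1,\ell-1]$ with $N_h\le r_i$. The *boundary sets* are

$$\mathcal B_h=\{i:\Gamma^{-2}N_h\le r_i\le\Gamma^2N_h\}\quad(1\le h\le\ell-1),\qquad\mathcal B_0=\mathcal B_\ell=\emptyset.$$

The intervals $[\Gamma^{-3}N_h,\Gamma^3N_h]$ are pairwise disjoint over all pairs $(\omega,h)$. So with probability at least $1-1/J$, the number $T$ lies in none of the intervals for the chosen $\omega$. In §3.3 we condition on such an $\omega$.

Let $j$ be the number of $h\in[1,\ell-1]$ with $N_h\le T$, and let $\lambda=\lambda_j$. Define

$$\varphi_h(a,a^*)=\lambda\psi(\beta_ha)(a-a^*),\qquad\Phi_h(y)=\frac1{p_h}\sum_{\text{buckets }g}\varphi_h\big((S_hy)_g,(S_hy^*)_g\big).$$

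Then $\lambda\langle\nabla F(y),y-y^*\rangle=\sum_h\Phi_h(y)$. For $|a|,|a^*|\le t$,

$$|\varphi_h(a,a^*)|\le2D\min\{t^2,t\}\le4DH(t),\qquad\varphi_h(a,a^*)\ge-DH(a^*).\tag{3.11}$$

The last inequality holds because $\psi(\beta_ha)$ is the derivative of the convex function $H(\beta_ha)/\beta_h$, which lies between $0$ and $H(a)$.

From here on, $\eta$ denotes a quantity of order $(d\ell)^{O(1)}\Gamma^{-\Omega(1)}$, with absolute implied constants. Recall that $D<\ell$. An error is *negligible* if it is bounded, simultaneously for all $y\in\mathcal K$, by a non-negative random variable of expectation at most $\eta T$. When $h$ is fixed we write $p=p_h$ and $q=q_h$.

### 3.3 Hashing and Sampling Bounds.

**Lemma 3.2.** *(Upper Levels) For $h\ge j$, up to a negligible error,*

$$\Phi_h(y)=\frac1p\sum_{i\in L_h}\varphi_h(y_i,y_i^*).$$

*Proof.* First let $h=\ell-1$, so $nq\le1/\Gamma$. A bucket with one coordinate causes no error. By (3.10) and (3.11), a bucket with $t\ge2$ coordinates causes error at most $12D(t-1)\sum_iH(z_i)$, summed over its members, before division by $p$. A kept coordinate shares its bucket with at most $1/\Gamma$ others in expectation. So the expected error is at most $12D\Delta T/\Gamma$.

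Now let $h<\ell-1$. Then $T<N_{h+1}$, so $qT\le1/\Gamma$. Put $\chi=\Gamma^{-1/8}$. Call $i$ *big* if $z_i>\chi$, and *small* otherwise. A big $i$ has $\max\{1,z_i\}\le2H(z_i)/\chi^2$, so there are at most $2\Delta T/\chi^2$ big coordinates. Also $\sum_{i\text{ small}}z_i^2\le2\Delta T$.

For a given bucket, let $Z=\sum_k|\sum_i\sigma_iv_i^k|$, where $i$ ranges over its small members. For every $y\in\mathcal K$, the total contribution of the small coordinates to the bucket is at most $Z$ in magnitude. The variable $Z$ is independent of the placement of the big coordinates, and

$$\mathbf EZ^2\le2(d+1)^2\Delta/\Gamma,\qquad\mathbf EZ^4\le(d+1)^4\cdot2q\Delta T\,(6q\Delta T+\chi^2)\le\eta qT.$$

Let $Q(a,a^*)=\lambda\beta_ha(a-a^*)$, which equals $\varphi_h(a,a^*)$ when $|a|\le1$. In each bucket, replace its $\varphi_h$ term by the sum of $\varphi_h(y_i,y_i^*)$ over its big members, plus $Q$ evaluated at the contributions of its small members. We bound the error of this replacement in three cases.

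*No big member.* The error is zero if $Z\le1$, and is always at most $4DZ^4$. Summing over $p/q$ buckets and dividing by $p$ gives expectation at most $\eta T$.

*One big member $i$.* Since $\psi$ is 1-Lipschitz and bounded by $1$, the error is at most

$$2D(z_iZ+Z+Z^2)\le4D\chi^{-2}H(z_i)(2Z+Z^2).$$

Each $i$ is kept with probability $p$, and $\chi^{-2}\mathbf E(2Z+Z^2)\le\eta$. So the total is negligible.

*Several big members.* By (3.11), the error is at most the sum of $4D\chi^{-2}H(z_i)(2+Z+Z^2)$ over these members. A kept big coordinate meets another with probability at most $2\Delta Tq/\chi^2\le2\Delta\Gamma^{-3/4}$. As $\chi^{-2}=\Gamma^{1/4}$, the total is negligible.

It remains to expand the $Q$ terms. Their diagonal parts are the desired terms $\varphi_h(y_i,y_i^*)$ for small $i$. The off-diagonal parts total at most

$$2D\sum_{k,k'}\Big|\sum_{i\ne i'}\sigma_i\sigma_{i'}v_i^kv_{i'}^{k'}\Big|,$$

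where the inner sum is over small coordinates sharing a bucket. Each inner sum has second moment at most $2pq(2\Delta T)^2$. After division by $p$ this error is negligible, since $q/p\le1/\Gamma$. ∎

**Lemma 3.3.** *(Lower Levels) For $h<j$, up to a negligible error,*

$$\Phi_h(y)\ge\frac1p\sum_{i\in L_h,\ h(i)=h}H(y_i)-\frac Dp\sum_{i\in L_h,\ r_i\le\Gamma^2N_{h+1}}H(y_i^*).$$

*Proof.* Put $N=N_{h+1}$, so $T\ge\Gamma^3N$. By (3.9) and Lemma 3.1(2),

$$p\,\Phi_h(y)\ge\|S_hy\|_H-D\|S_hy^*\|_1.$$

Class $h$ has at most $\Delta N$ members. For a kept member $i$, let $Z_i=\sum_k|\sum_{i'}\sigma_{i'}v^k_{i'}|$, where $i'$ ranges over the other coordinates in its bucket. Use first moments for those with $z_{i'}>1$, and second moments for the rest. This gives

$$\mathbf EZ_i\le(d+1)\big(2q\Delta T+\sqrt{2q\Delta T}\big)\le\eta T/N.$$

If no other member of class $h$ shares the bucket, we credit $i$ with the cost of the bucket, which is at least $H(y_i)-Z_i$. Otherwise we give up $H(y_i)\le H(z_i)$, and this happens with probability at most $\Delta Nq=\Delta/\Gamma$. After division by $p$, the expected loss is at most $\Delta\eta T+\Delta^2T/\Gamma$. This gives the first sum.

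For the second, let $y^\circ$ be $y^*$ restricted to the coordinates with $r_i>\Gamma^2N$. Then

$$\|S_hy^*\|_1\le\sum_{i\in L_h,\ r_i\le\Gamma^2N}\big(H(y_i^*)+\tfrac12\big)+\|S_hy^\circ\|_1.$$

After division by $p$, the terms $\frac12$ have total expectation at most $\Delta\Gamma^2N\le\Delta T/\Gamma$. Since $a^2\le2H(a)+H(a)^2$,

$$\|y^\circ\|_2^2\le T\Big(2+\frac T{\Gamma^2N}\Big)\le\frac{3T^2}{\Gamma^2N}.$$

So $\mathbf E\|S_hy^\circ\|_1/p\le\|y^\circ\|_2/\sqrt q\le T\sqrt{3/\Gamma}$. ∎

To remove the sampling we use a standard consequence of Dudley's entropy bound and the covering bound for VC classes.

**Fact 3.1.** ([14, Corollary 2.2.8 and Theorem 2.6.4]) *Let $\mathcal S$ be a family of subsets of $[n]$ of VC dimension at most $k$, where $k\ge1$. For real $c_i$ and independent random signs $\epsilon_i$,*

$$\mathbf E\max_{I\in\mathcal S}\Big|\sum_{i\in I}\epsilon_ic_i\Big|=O(\sqrt k\,\|c\|_2).$$

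**Lemma 3.4.** *(Sampling) Let $I\subseteq\{i:h(i)\ge h\}$ be fixed. For $i\in I$, let $f_i$ be continuous on $[-z_i,z_i]$, and suppose that $|f_i(0)|$ plus the total variation of $f_i$ is at most $c_i=16DH(z_i)$. Then, up to a negligible error,*

$$\frac1p\sum_{i\in I\cap L_h}f_i(y_i)=\sum_{i\in I}f_i(y_i).$$

*Proof.* For $h=0$ there is no error. For $h\ge1$, symmetrization bounds the expected error by

$$\frac2p\,\mathbf E\sup_{y\in\mathcal K}\Big|\sum_{i\in I\cap L_h}\epsilon_if_i(y_i)\Big|.$$

Write $f_i=f_i(-z_i)+f_i^+-f_i^-$, where $f_i^\pm$ are continuous and non-decreasing with values in $[0,c_i]$. Then

$$f_i^\pm(y_i)=c_i\int_0^1\mathbf 1[f_i^\pm(y_i)>sc_i]\,ds.$$

For fixed $s$ and sign, the indicators select a set $\{i:y_i>t_i\}$, with thresholds $t_i$ independent of $y$. As $y$ ranges over $\mathcal K$, these sets are cut out by homogeneous halfspaces in $\mathbb R^{d+2}$, so they have VC dimension at most $d+2$.

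By Fact 3.1 and Jensen's inequality, the expected error is $O(\sqrt d)\,(\sum_{i\in I}c_i^2/p)^{1/2}$. Since $H(z_i)\le T/N_h$ on $I$, this is $O(DT\sqrt{d\Delta/\Gamma})$. ∎

### 3.4 Proof of Theorem 3.1.

*Proof.* The expected number of coordinates with $r_i<\Gamma^{-2}N_h$ kept at level $h\ge1$ is at most $\Delta/\Gamma$. So with probability at least $1-\eta$, for every $h$, each member of $L_h$ has class at least $h$ or lies in $\mathcal B_h$. Assume this event, and put

$$E=\sum_h\frac1{p_h}\sum_{i\in L_h\cap(\mathcal B_h\cup\mathcal B_{h+1})}H(y_i^*).$$

Each coordinate lies in a boundary set for at most one pair $(\omega,h)$. Averaging over all the randomness, including $\omega$, gives $\mathbf EE\le2T/J$. So $E\le\varepsilon T/4$ except with probability $8/(\varepsilon J)\le0.4\,\delta$.

For $h<j$, apply Lemma 3.3. Then apply Lemma 3.4 to class $h$, with $f_i(a)=H(a)-DH(y_i^*)$. The remaining coordinates in the negative sum lie in $\mathcal B_h\cup\mathcal B_{h+1}$.

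For $h\ge j$, apply Lemma 3.2, and bound the terms with $h(i)<h$ from below by (3.11). Then apply Lemma 3.4 to the coordinates with $h(i)\ge h$, with $f_i(a)=\varphi_h(a,y_i^*)$. This function vanishes at $0$ and has total variation at most $6D\min\{z_i^2,z_i\}\le12DH(z_i)$.

Together, up to a negligible error,

$$\sum_h\Phi_h(y)\ge\sum_{h(i)<j}\big(H(y_i)-DH(y_i^*)\big)+\sum_{h(i)\ge j}\ \sum_{h=j}^{h(i)}\varphi_h(y_i,y_i^*)-DE.$$

If $h(i)=j$, the inner sum is at least $H(y_i)-DH(y_i^*)$, by (3.9) and Lemma 3.1(2). If $h(i)>j$, then $r_i\ge N_{j+1}>\Gamma^3T$, so $z_i<1$. The inner sum is then

$$\lambda(\beta_j+\cdots+\beta_{h(i)})\,y_i(y_i-y_i^*),$$

and the same bound follows from (3.9) and Lemma 3.1(1).

By Markov's inequality, the negligible error is at most $\varepsilon T/4$ except with probability $4\eta/\varepsilon$. For $C_2$ large, all the failure probabilities total at most $\delta$. So with probability at least $1-\delta$,

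$$\lambda\langle\nabla F(y),y-y^*\rangle\ge\|y\|_H-(1+\varepsilon/2)DT\qquad\text{for all }y\in\mathcal K.\tag{3.12}$$

Suppose that a residual $\hat y$ has $\|\hat y\|_H>(1+\varepsilon)DT$. The segment from $y^*$ to $\hat y$ contains a residual $y\in\mathcal K$ of cost exactly $(1+\varepsilon)DT$. By (3.12), $F$ has positive derivative at $y$ in the direction of $\hat y$. Convexity gives $F(\hat y)>F(y)$, so $\hat y$ does not minimize the sketched problem.

If $y^*\ne0$, take $T=\|y^*\|_H$. If $y^*=0$, let $T$ decrease to $0$. The events that all minimizers cost at most $(1+\varepsilon)DT$ are nested, so their intersection also has probability at least $1-\delta$. ∎

## 4 Tight Tradeoffs.

**Theorem 4.1.** *(Constant Factors) Fix $d\ge1$, $\ell\ge1$ and $D\in(D_\ell,D_{\ell+1})$. There is $\delta_0>0$, depending only on $D$, such that for each fixed $\delta\in(0,\delta_0]$, the least number of rows of a $(D,\delta)$-sketch for $H$ is $\Theta(n^{1/\ell})$. The lower bound holds for every Huber-like loss.*

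*Proof.* For the upper bound use Theorem 3.1, or the identity matrix if $\ell=1$. For the lower bound, choose $\varepsilon<1/(\ell+1)$ with $(1+\varepsilon)D<D_{\ell+1}$, and let $\delta_0=c\varepsilon^4$. With $L=\ell+1$ we have $\lceil(1-\varepsilon)L\rceil=\ell+1$, so the conclusion of Theorem 2.1 is false. Therefore $n<(D/\varepsilon)^{C(\ell+1)}m^\ell$. ∎

**Lemma 4.1.** *(Growth of the Thresholds) $D_k=(1+o(1))\,k/(4\ln k)$ as $k\to\infty$.*

*Proof.* For large $\rho$, the sequence (1.2) grows by $1$ for $2\rho+O(1)$ steps. After that, each step multiplies it by $1+1/(2\rho-2)$. So it reaches $\rho^2$ after $(2+o(1))\rho\ln\rho$ steps. Finally, $\rho=(2+o(1))D$. ∎

**Theorem 4.2.** *(Few Rows) For each fixed $\delta\in(0,c/16]$ there is a constant $C'$ with the following property. Let $n\ge4$, $(d\log_2n)^{C'}\le m\le\sqrt n$, and $\Lambda=\log n/\log m$. The best factor $D$ of a $(D,\delta)$-sketch for $H$ with $m$ rows is $\Theta(\Lambda/\log\Lambda)$. The lower bound holds for every Huber-like loss.*

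*Proof.* For the upper bound, use Theorem 3.1 with $\varepsilon=1/2$ and $\ell=\lceil2\Lambda\rceil$. For large $C'$, both factors in its bound on the number of rows are at most $\sqrt m$.

For the lower bound, we may assume $D\le\log_2n$, since otherwise $D\ge\Lambda$. Then $(2D)^C\le m$ for large $C'$. So Theorem 2.1 applies with $\varepsilon=1/2$ and $L=\lfloor\Lambda/2\rfloor$.

In both cases Lemma 4.1 gives the stated order. ∎

These results do not determine the number of rows at the thresholds $D=D_\ell$ themselves, the best dependence on $d$, or the tradeoff for large failure probabilities.
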